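# Fundamental Limits of Dynamic Coded Distributed Computing with Disconnections after the Shuffle Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing (CDC) with $r$-fold file replication reduces the Shuffle load by a factor of $r$. We determine how much of this gain remains when workers disconnect after the Shuffle, so that abandoned Reduce functions must be delivered again. We consider $K$ workers with equal caches and $K$ functions. Up to $\delta K$ workers, $\delta\le1/2$, leave in successive waves, and every file stays available. If each function must remain at a connected worker throughout, the optimal total load is $\Theta(1+\sqrt{\delta r})$ times the static load for worst-case waves. For random waves, fixed $\delta$ and $r\to\infty$, the factor is $(1+o(1))\frac{\ln r}{(1-\delta)\ln\ln r}$. If a function is finished once one of its workers survives a wave, the two factors for fixed $\delta$ become $\Theta(\ln r/\ln\ln r)$ and $\Theta(\log^*r)$. The converse bounds hold for every uncoded file placement and for nonlinear, interactive, fixed-length codes that reuse all earlier messages. The Cartesian product placement attains all four.

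## I. Introduction

A MapReduce job [1] turns input files into intermediate values (IVs) and shuffles them to the workers responsible for the Reduce functions. Li et al. [2] showed that storing each file at $r$ of the $K$ workers allows the Shuffle load

$$L_0=\frac1r\Bigl(1-\frac rK\Bigr),$$

which is $r$ times smaller than the uncoded load and is optimal for a fixed worker set. Li, Cheng, and Wu [3] recently formulated dynamic CDC. In their model, workers arrive and disconnect, the survivors keep their caches, and abandoned Reduce functions are reassigned.

All changes in [3] take place before the Shuffle, so the abandoned functions can be served together by coded multicast. A worker that leaves later takes its decoded IVs with it. Its function then forms a new demand on its own, with no other demands to be coded with. If a constant fraction of the workers leave one at a time and each function is delivered again from scratch, the coding gain falls to a constant. We ask how much of the gain any scheme can retain.

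The main difficulty is the converse, because the Shuffle stages cannot be bounded separately. Workers overhear earlier messages and may hold coded or partial information about many functions. A stage can even send packets masked by a short block of IVs, so that a later stage releases many functions by revealing only that block. Counting the workers that can currently decode a function therefore does not bound the cost of the next stage.

We overcome this by showing that whatever a short future message makes decodable is nearly determined by a *fingerprint*, which consists of a few caches and a few functions. The number of fingerprints is small and does not depend on the number of files or the IV length. One disconnection strategy can therefore defeat all of them at once.

Our main contributions follow. They assume equal caches, one function per worker, at most $\delta K\le K/2$ disconnections, and that no file is lost.

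- For functions that must be kept at connected workers throughout the job, the worst-case optimal load is $\Theta(1+\sqrt{\delta r})L_0$. For fixed $\delta$, the best coding gain is thus $\Theta(\sqrt r)$.
- For the same functions and random disconnections, we find the optimal load with its leading constant as $r\to\infty$. It is $(1+o(1))\frac{\ln r}{(1-\delta)\ln\ln r}L_0$ for fixed $\delta$. It is $(\lceil1/\alpha\rceil+o(1))L_0$ for $\delta=r^{-\alpha}$ when $1/\alpha$ is not an integer.
- For functions whose outputs are committed after one undisturbed attempt, a gain of order $r$ is still impossible. For fixed $\delta$, the optimal load is $\Theta(\ln r/\ln\ln r)L_0$ in the worst case and $\Theta(\log^*r)L_0$ for random disconnections.

### A. Related Work

**CDC with unavailable workers.** Stragglers were incorporated into CDC for linear maps in [4]. Yan et al. [5] found the optimal load for general maps when the stragglers are identified before the Shuffle. The scheme of [3] also handles arrivals and unequal caches, which we do not study. Its approximation guarantee concerns one-shot schemes without disconnections. These works all perform one Shuffle among a known set of workers. Cascaded CDC [2] delivers each function to a prescribed number of workers, and coded data rebalancing [6] restores the replication of stored data after each node removal. To our knowledge, the optimal total load of repeated Shuffle stages with functions reassigned between them has not been determined before.

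**Task completion under failures.** In the Do-All problem [7], [8], failure-prone processors must complete a set of tasks, and factors of the form $\log/\log\log$ arise in the number of processor steps. For committed outputs, we borrow its balanced assignment and its adversary that protects a shrinking set of tasks. Its lower bounds do not apply to coded communication, where one message can advance many tasks and remain useful later. We also use lazy repair, known from storage systems [9], and tower-like growth of redundancy, known from parallel load balancing [10].

**Placement and converse techniques.** We use the Cartesian product [3], [11] of the placements of Maddah-Ali and Niesen [12], with the exchange rule of [2]. Lemma 3 is an error-tolerant form of the permutation-averaged acyclic bound of [13], [14]. The use of small fingerprints in a union bound is inspired by the container method [15].

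### B. Notation

We write $[n]=\{1,\dots,n\}$. A variable indexed by a set denotes the corresponding collection. The number $\log^*x$ counts how often $\log_2$ must be applied to $x$ to reach a value at most $1$.

### C. Paper Organization

The model is defined in Section II and the results are stated in Section III. An example follows in Section IV, the schemes in Section V, and the conclusion in Section VI. The appendices prove the converse bounds.

## II. System Model

### A. Problem Formulation

There are $K$ workers, $N$ files, and $K$ output functions. Each worker caches at most $mN$ files, and the caches never change. We assume that $r=mK$ is an integer with $3\le r\le K-1$, and we put $\rho=(1-m)/m$.

**Map Phase:** Function $q$ requires the IVs $V_q=(v_{q,1},\dots,v_{q,N})$. As in [2], [3], the IVs are independent and uniform $T$-bit symbols. Worker $k$ obtains $Z_k$, the IVs of all functions on its cached files. All lengths and entropies are measured in units of $NT$ bits, so $H(V_q)=1$.

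**Disconnections:** Fix an integer $d$ with $1\le d\le K/2$, and let $\delta=d/K$. A *pattern* is a finite sequence of disjoint nonempty worker sets $\mathcal D_1,\mathcal D_2,\dots$, called *waves*, of total size at most $d$. The workers in a wave disconnect permanently.

To keep the files available, we assume that either $d<r$ or there is a reliable *helper*. The helper stores all files and may transmit, but it computes no Reduce function. All results hold in both cases.

**Shuffle Stages:** Stage $0$ precedes the first wave, and stage $j$ follows wave $j$. In a stage, the connected nodes send finitely many messages over a lossless shared link. Each message is an arbitrary function of the sender's IVs and all earlier messages. The choice of senders, lengths, and encoders in stage $j$ is determined by $\mathcal D_1,\dots,\mathcal D_j$. It does not depend on later waves or on the IV values. Worker $k$ *recovers* $q$ from messages $X$ if $V_q$ is a function of $(X,Z_k)$.

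**Reduce Phase:** We consider two requirements.

- *Persistent Reduce* (P). At the end of every stage, each function is recovered by some connected worker from the messages sent so far. This describes long-running tasks whose state lives in worker memory.
- *Committing Reduce* (C). A function is *finished* once a connected worker that recovers it at the end of a stage survives the next wave. The preceding requirement applies only to unfinished functions. This describes outputs that are written to reliable storage.

The scheme chooses the function assignments and may give a function to several workers.

The *cost* of a scheme on a pattern is the total length of its messages, and the *load* is the cost divided by $K$. Since $L_0=\rho/K$, a cost of $\Gamma\rho$ means a load of $\Gamma L_0$, that is, a coding gain of $r/\Gamma$.

**Definition 1 (Optimal penalties).** The *worst-case penalty* of a scheme is its largest cost over all patterns, divided by $\rho$. Its *random penalty* is its largest expected cost over all size sequences $(d_1,d_2,\dots)$ with sum at most $d$, divided by $\rho$. Here $\mathcal D_j$ is a uniformly random $d_j$-subset of the connected workers. Taking infima over $N$, $T$, placements, and schemes defines $\Gamma^{\rm P}_{\rm wc}$, $\Gamma^{\rm P}_{\rm rd}$, $\Gamma^{\rm C}_{\rm wc}$, and $\Gamma^{\rm C}_{\rm rd}$.

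### B. Preliminaries

**Definition 2 (Cartesian product placement [3], [11]).** Partition the workers into clusters $\mathcal K_c$ of sizes $K_c$ such that $t_c=mK_c$ is an integer. Split the files into $F=\prod_c\binom{K_c}{t_c}$ equal batches, indexed by the sets $\mathcal T\subseteq[K]$ with $|\mathcal T\cap\mathcal K_c|=t_c$ for all $c$. Batch $\mathcal T$ is cached by the workers in $\mathcal T$.

A single cluster is allowed. Every file has $r$ copies, so it survives whenever $d<r$.

We use three standard estimates.

- **(E1)** For $0<z\le K$, we have $\sum_{i\le z}\binom Ki\le(eK/z)^z$.
- **(E2)** A sum of independent indicators with mean at least $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff bound).
- **(E3)** If at most a quarter of a finite set is marked, a uniformly random $n$-subset has at least $n/2$ marked elements with probability at most $e^{-n/8}$ [16].

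## III. Main Results

All results refer to the model of Section II. Every upper bound is attained on any placement of Definition 2. Define

$$\lambda=\frac{\ln r}{\delta},\qquad \sigma=\frac{\ln r}{\ln\lambda}.$$

For fixed $\delta$ and $r\to\infty$, we have $\sigma=(1+o(1))\ln r/\ln\ln r$.

**Theorem 1 (Persistent Reduce, worst-case waves).**

$$\max\Bigl\{\frac34,\frac{\sqrt{\delta r}}{25}\Bigr\}\le\Gamma^{\rm P}_{\rm wc}\le16+13\sqrt{\delta r}.$$

*Proof:* See Section V-B and Appendix B. ∎

Without a helper, the largest tolerable number of disconnections is $d=r-1$, as in [3]. Substituting this value shows that the benefit of storage saturates.

**Corollary 1.** For persistent Reduce, worst-case waves, and $d=r-1\le K/2$, the optimal coding gain is $\Theta(\min\{r,\sqrt K\})$.

**Theorem 2 (Persistent Reduce, random waves).** Consider any sequence of systems with $r\to\infty$.

(a) If $\sigma\to\infty$, which holds in particular for fixed $\delta$, then

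$$\Gamma^{\rm P}_{\rm rd}=(1+o(1))\frac{\sigma}{1-\delta}.$$

(b) If $\delta=r^{-\alpha+o(1)}$ for a fixed $\alpha>0$ such that $1/\alpha$ is not an integer, then $\Gamma^{\rm P}_{\rm rd}\to\lceil1/\alpha\rceil$.

*Proof:* See Section V-C and Appendix C. ∎

**Theorem 3 (Committing Reduce).**

(a) $\Gamma^{\rm C}_{\rm wc}=\Theta(1+\sigma)$, with absolute constants.

(b) $\Gamma^{\rm C}_{\rm rd}\le10\log^*r+16$. If $\delta\ge\delta_0$ for a fixed $\delta_0>0$, then $\Gamma^{\rm C}_{\rm rd}=\Theta(\log^*r)$, with constants depending only on $\delta_0$.

*Proof:* See Section V-D and Appendix D. ∎

For fixed $\delta$ and $r\to\infty$, the optimal coding gains are therefore as follows.

| | Worst-case waves | Random waves |
|---|---|---|
| Persistent Reduce | $\Theta(\sqrt r)$ | $(1+o(1))(1-\delta)\,r\ln\ln r/\ln r$ |
| Committing Reduce | $\Theta(r\ln\ln r/\ln r)$ | $\Theta(r/\log^*r)$ |

**Remark 1.** A scheme that knew the pattern in advance could give at most two functions to each final survivor, at cost at most $4\rho$ by Lemma 1. The growth of the penalties is thus caused entirely by not knowing who will leave.

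**Remark 2.** A scheme for $Q$ functions yields one for $Q'$ functions at $\lceil Q'/Q\rceil$ times the cost. The orders of growth above therefore hold for any $Q=\Theta(K)$. This includes clusters that join without Reduce functions before stage $0$, provided that they have the same cache ratio and the initial workers form a constant fraction of all workers.

## IV. Illustrative Example

Let $K=p^2+p+1$ for a prime $p\ge3$. Take $r=(K+1)/2$ and $d=r-1$. No helper is needed, and $\rho<1$.

First assign one function to each worker and deliver every abandoned function again from scratch. If the workers leave one at a time, each departure costs at least $1-m$. The total is at least $d(1-m)\approx K/4$.

Now identify the workers with the points of a projective plane of order $p$, and the functions with its lines. In stage $0$, deliver each function to the $p+1$ workers on its line. Every worker receives $p+1$ functions, so this costs at most $2(p+1)\rho$ by Lemma 1.

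Any $p+1$ lines cover at least $(p+1)+p+\dots+1>K/2$ points. Hence at most $p$ functions ever lose all their workers. Each of them is sent uncoded to everyone at cost $1$, after which it cannot be lost again.

The total cost is less than $3p+2$. For $p=101$, this is $305$, against more than $2575$ for the first scheme. Theorem 1 shows that the order $\sqrt K$ cannot be improved.

## V. General Achievable Scheme

We use the placement of Definition 2 and choose $N$ and $T$ so that all splittings are integral.

### A. Coded Delivery Rounds

A *round* delivers to each connected worker at most one function of our choice. Different workers may receive the same function. A *broadcast* delivers one function to all connected workers.

**Lemma 1.** In any stage, a round costs at most $\kappa\rho$, where $\kappa=\min\{2,1+16/r\}$. A broadcast costs at most $4m\rho$.

*Proof:* Let the connected worker $k\in\mathcal K_c$ request function $q$. For each batch $\mathcal T'\not\ni k$, split the IVs of $q$ on that batch into $t_c$ equal pieces, labeled by the elements of $\mathcal T'\cap\mathcal K_c$.

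For each $\mathcal T\ni k$, form a packet $P_{k,\mathcal T}$ that contains, for every $j\in\mathcal K_c\setminus\mathcal T$, piece $j$ of batch $(\mathcal T\setminus\{k\})\cup\{j\}$. Every missing piece lies in exactly one packet. The packet has length $(K_c-t_c)/(t_cF)=\rho/F$ and is known to all workers in $\mathcal T\setminus\{k\}$. A worker without a request is given zero packets.

Suppose that $\mathcal T$ contains $n$ connected workers.

- If $n\ge2$, split each of their packets into $n-1$ parts, one for each other connected member. Each member sends the XOR of the parts assigned to it, and each receiver cancels the parts that it knows. This costs $n/(n-1)$ packets.
- If $n=1$, the pieces of the single packet are sent uncoded by connected workers that cache them, or by the helper.
- If $n=0$, nothing is sent.

Each $\mathcal T$ costs at most two packets, which gives the bound $2\rho$.

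For uniformly random $\mathcal T$, the number $n$ is a sum of independent hypergeometric variables. Its mean $\bar n$ is at least $m(K-d)\ge r/2$, and its variance is at most $\bar n$. Chebyshev's inequality gives $\Pr(n<\bar n/2)\le4/\bar n$. When $n\ge\bar n/2$, at most $1+4/\bar n$ packets are sent. The average is thus at most $1+8/\bar n\le1+16/r$ packets.

For a broadcast with $m\le1/2$, send $V_q$ uncoded at cost $1\le2m\rho$. For $m>1/2$, use one round at cost at most $2\rho\le4m\rho$. ∎

Our schemes keep a list of *designated* workers for each function and deliver the function to them.

**Lemma 2.** Let $n$ workers be connected, and let $s<n$. Suppose that $M$ new designations are needed to bring each function in some set up to $s$ distinct connected designated workers. Then at most $1+M/(n-s)$ rounds suffice.

*Proof:* Make the designations one at a time. Among the connected workers not yet designated for the function, choose one with the fewest new designations. If it already has $x$ of them, then at least $n-s$ workers have $x$ or more, so $x\le M/(n-s)$. Each round serves one new designation per worker. ∎

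### B. Persistent Reduce with Worst-Case Waves

Let $s=\max\{8,\lceil\sqrt{10\delta r}\rceil\}$ and $j=\lceil5d/s\rceil$. Choose independent uniform permutations $\pi_1,\dots,\pi_s$ of $[K]$, and designate the workers $\pi_1(q),\dots,\pi_s(q)$ for function $q$.

A fixed $d$-set contains all designated workers of $j$ fixed functions with probability at most $\delta^{sj}$. Since $\delta\le1/2$ and $s\ge8$, we have $e/\delta<\delta^{-5/2}$ and $s/\delta\le\delta^{-s/2}$. By (E1),

$$\binom Kd\binom Kj\delta^{sj}\le\Bigl(\frac e\delta\Bigr)^d\Bigl(\frac s\delta\Bigr)^j\delta^{sj}<\delta^{(sj-5d)/2}\le1.$$

We can therefore fix the permutations so that, under every pattern, fewer than $5d/s$ functions lose all their designated workers.

Use $s$ rounds in stage $0$, and broadcast a function when it loses its last designated worker. Since $dm=\delta r$, the cost is at most

$$\Bigl(2s+\frac{20\delta r}{s}\Bigr)\rho\le\bigl(16+13\sqrt{\delta r}\bigr)\rho.$$

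### C. Persistent Reduce with Random Waves

**Part (a).** Fix $\epsilon\in(0,1)$, and let $s=\lceil(1+\epsilon)\sigma\rceil$ and $R=\lceil\epsilon s\rceil$. A *refresh* brings every function up to $s$ connected designated workers by Lemma 2.

Refresh in stage $0$, and in every stage at which at least $d/R$ workers have left since the previous refresh. In any other stage, broadcast the functions that have just lost their last designated worker. There are at most $R+1$ refreshes.

Fix the size sequence. It determines the numbers $K=n_0>n_1>\cdots$ of connected workers at the refreshes. Refresh $0$ makes $sK$ designations. Refresh $i\ge1$ makes $sK(n_{i-1}-n_i)/n_{i-1}$ in expectation. Since $s=o(K)$ and $n_i\ge K-d$, the expected number of rounds is at most

$$R+1+(1+o(1))sK\Bigl[\frac1{n_0}+\sum_{i\ge1}\Bigl(\frac1{n_i}-\frac1{n_{i-1}}\Bigr)\Bigr]\le R+1+(1+o(1))\frac{s}{1-\delta}.$$

After a refresh, and before the next one if there is one, a given function is broadcast with probability at most $(2\delta/R)^s$. Since $R/\delta\ge\epsilon\lambda/\ln\lambda$ and $\lambda\to\infty$, this probability is at most

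$$\lambda^{-(1-o(1))s}\le r^{-1-\epsilon/2}$$

for large $r$. The expected cost of all broadcasts is then at most $4(R+1)r^{-\epsilon/2}\rho=o(\rho)$.

As $\kappa\to1$, the penalty is at most $(1+o(1))(1+\epsilon)^2\sigma/(1-\delta)$. Letting $\epsilon\to0$ proves the upper bound.

**Part (b).** Let $s=\lceil1/\alpha\rceil$. Use $s$ rounds to give function $q$ to workers $q,\dots,q+s-1$ modulo $K$, and broadcast it if they all leave. The expected cost is at most $(\kappa s+4r\delta^s)\rho$. This equals $(s+o(1))\rho$ because $\alpha s>1$.

### D. Committing Reduce

Let $\mathcal U_j$ be the set of unfinished functions in stage $j$, and let $n_j$ be the number of connected workers. A broadcast function is finished at the next wave.

**Worst-case waves.** Let $J=\lceil4\sigma\rceil$. In each stage $j<J$ with $\mathcal U_j\ne\emptyset$, use one round to give the unfinished functions to disjoint groups of $\lfloor n_j/|\mathcal U_j|\rfloor$ workers. The groups are nonempty, because $|\mathcal U_0|=n_0$ and $|\mathcal U_{j+1}|\le|\mathcal D_{j+1}|\le n_{j+1}$.

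Each group has at least $K/(4|\mathcal U_j|)$ members, so $|\mathcal U_{j+1}|\le4|\mathcal U_j||\mathcal D_{j+1}|/K$. Moreover, $J/(4\delta)\ge\lambda/\ln\lambda\ge\sqrt\lambda$. The inequality of arithmetic and geometric means gives

$$|\mathcal U_J|\le K(4\delta/J)^J\le K\lambda^{-J/2}\le K/r.$$

Broadcast these functions in stage $J$. The total cost is at most $(2J+4)\rho\le(8\sigma+6)\rho$.

**Random waves.** Let $s_0=1$ and $s_{j+1}=2^{s_j}$. In stage $j$, give every unfinished function to $s_j$ workers if $s_j\le r/4$. Otherwise, broadcast all unfinished functions.

A wave removes at most half of the connected workers. A function therefore stays unfinished with probability at most $2^{-s_j}$, and $\mathbb E|\mathcal U_j|\le K/s_j$. By Lemma 2, a stage with $s_j\le r/4$ uses at most five rounds in expectation. There are at most $\log^*r$ such stages. The final broadcasts have expected cost at most $4m\rho K/s_j\le16\rho$. The total is at most $(10\log^*r+16)\rho$.

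## VI. Conclusion

For equal caches and at most $K/2$ disconnections that leave all files available, we determined how disconnections after the Shuffle limit the CDC gain. When a fixed fraction of the workers may leave, no placement or code in our model retains a gain of order $r$. Replicating Reduce functions over a Cartesian product placement is order-optimal in all four settings, and it attains the optimal leading constant for persistent Reduce with random waves. The leading constants in the other three settings remain open, as do unequal caches and arrivals after the first Shuffle stage.

## Appendix A: Holders and Fingerprints

For a fixed pattern, all messages are functions of the IVs, and their entropy is at most their total length. Entropies are always taken over the IVs alone. Below, $X$ and $Y$ are arbitrary functions of the IVs, and the placement is arbitrary.

Fix $\epsilon\in(0,1/12]$, and put

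$$\theta=\epsilon^2(1-m),\qquad y=\epsilon^3\rho.$$

A *fingerprint* $\Phi=(\mathcal G,\mathcal A)$ consists of a set $\mathcal G$ of workers and a set $\mathcal A$ of functions, each of size at most $\epsilon/m$. Write $W_\Phi=(Z_{\mathcal G},V_{\mathcal A})$. By (E1) with $z=1/m$, there are at most $(er)^{2/m}$ fingerprints.

Given $X$, worker $k$ is a *$\Phi$-holder* of $q$ if

$$H(V_q\mid X,W_\Phi,Z_k)\le\theta.$$

A worker that recovers $q$ from $X$ is a $\Phi$-holder of $q$ for every $\Phi$.

**Lemma 3.** Let $\Phi=(\mathcal G,\mathcal A)$, and suppose that the workers in $\mathcal G$ together cache a fraction $\gamma\le1-m$ of the files. Let $k_1,\dots,k_n$ be workers, not necessarily distinct. Let $\mathcal A_1,\dots,\mathcal A_n$ be disjoint sets of $z$ functions each, all outside $\mathcal A$. If $H(V_q\mid X,W_\Phi,Z_{k_i})\le\eta$ for all $i$ and all $q\in\mathcal A_i$, then

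$$H(X)\ge z\Bigl[\frac{(1-\gamma)(1-\gamma-m)n}{mn+1}-n\eta\Bigr].$$

*Proof:* Put $W_0=W_\Phi$ and $W_i=(W_{i-1},Z_{k_i},V_{\mathcal A_i})$. Let $f_i$ be the fraction of files cached by no worker in $\mathcal G\cup\{k_1,\dots,k_i\}$. Independence gives $H(V_{\mathcal A_i}\mid W_{i-1},Z_{k_i})=zf_i$. Hence

$$H(X\mid W_{i-1})-H(X\mid W_i)\ge I(X;V_{\mathcal A_i}\mid W_{i-1},Z_{k_i})\ge z(f_i-\eta).$$

Summing gives $H(X)\ge z(\sum_if_i-n\eta)$ for every ordering of the $n$ pairs $(k_i,\mathcal A_i)$.

Now order the pairs uniformly at random. Consider a file that is not cached in $\mathcal G$ and is cached by $t$ of the listed workers, counted with multiplicity. It is counted in $(n-t)/(t+1)$ of the terms $f_i$ on average. This expression is convex and decreasing in $t$, and the mean of $t$ over these files is at most $mn/(1-\gamma)$. Jensen's inequality gives

$$\mathbb E\sum_if_i\ge(1-\gamma)\frac{n(1-\gamma-m)}{mn+1-\gamma}\ge\frac{(1-\gamma)(1-\gamma-m)n}{mn+1}.\qquad∎$$

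Apply Lemma 3 to stage $0$ with the empty fingerprint, $n=K$, $z=1$, and $\eta=0$. It shows that each of the four penalties satisfies

$$\Gamma\ge\frac r{r+1}\ge\frac34.\tag{1}$$

**Lemma 4 (Few holders).** Let $H(X)\le b\rho$ and $a=b/(1-6\epsilon)$. For every fingerprint $\Phi$, there is a set $\mathcal E_\Phi$ of at most $(a+2)/(\epsilon m)$ functions such that every worker is a $\Phi$-holder of at most $a$ functions outside $\mathcal E_\Phi$.

*Proof:* Let $z=\lfloor a\rfloor+1$ and $n=\lceil1/(\epsilon m)\rceil$. Start with $\mathcal E_\Phi=\mathcal A$. While some worker is a $\Phi$-holder of $z$ functions outside $\mathcal E_\Phi$, add $z$ such functions to the set.

Suppose that this step is performed $n$ times. We have $\gamma\le\epsilon$, and $\gamma=0$ unless $m\le\epsilon$. Thus $\gamma\le2\epsilon(1-m)$. Also, $1/\epsilon\le mn\le2/\epsilon$. Lemma 3 with $\eta=\theta$ yields

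$$H(X)\ge z\rho\bigl[(1-\epsilon)^2(1-2\epsilon)-2\epsilon\bigr]\ge z(1-6\epsilon)\rho>b\rho,$$

a contradiction. Therefore $|\mathcal E_\Phi|\le|\mathcal A|+(n-1)z\le(a+2)/(\epsilon m)$. ∎

**Lemma 5 (Short messages have fingerprints).** If $H(Y)\le y$, there is a fingerprint $\Phi$ such that, for all $k$ and $q$, if $k$ recovers $q$ from $(X,Y)$, then $k$ is a $\Phi$-holder of $q$ with respect to $X$.

*Proof:* Start with $\mathcal G=\mathcal A=\emptyset$. If a pair $(k,q)$ violates the claim, add $k$ to $\mathcal G$ and $q$ to $\mathcal A$. Since $V_q$ is a function of $(X,Y,Z_k)$, before this step we have

$$H(Y\mid X,W_\Phi)\ge H(V_q\mid X,W_\Phi,Z_k)+H(Y\mid X,W_\Phi,Z_k,V_q).$$

The step therefore lowers $H(Y\mid X,W_\Phi)$ by more than $\theta$. The process ends after at most $y/\theta=\epsilon/m$ steps. ∎

**Lemma 6 (One random wave).** Let $X$, $b$, and $a$ be as in Lemma 4. Let $\mathcal U$ be a set of functions, and let $\mathcal D$ be a uniformly random $w$-subset of a worker set $\mathcal S$, where $w\ge1$. For an integer $s\ge1$, suppose that

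$$\mu=\Bigl(\frac w{2K}\Bigr)^{s-1}\frac{|\mathcal U|-a|\mathcal S|/s-(a+2)/(\epsilon m)}{1+sa}>0.$$

Let $\mathcal U'$ consist of the functions in $\mathcal U$ that no worker in $\mathcal S\setminus\mathcal D$ recovers from $X$. With probability at least $1-2/w-(er)^{2/m}e^{-\mu/8}$, both of the following hold:

1. $|\mathcal U'|\ge\mu/2$.
2. Every $Y$ such that each function in $\mathcal U'$ is recovered from $(X,Y)$ by some worker in $\mathcal S\setminus\mathcal D$ has $H(Y)>y$.

*Proof:* Let $\mathcal D'$ contain each worker of $\mathcal S$ independently with probability $w/(2K)$. Chebyshev's inequality gives $\Pr(|\mathcal D'|>w)\le2/w$. If $|\mathcal D'|\le w$, obtain $\mathcal D$ by extending $\mathcal D'$ uniformly to a $w$-set. Otherwise, draw $\mathcal D$ afresh. By symmetry, $\mathcal D$ has the required distribution.

Fix $\Phi$. By Lemma 4, at most $a|\mathcal S|/s$ functions outside $\mathcal E_\Phi$ have $s$ or more $\Phi$-holders in $\mathcal S$. Discard these functions and $\mathcal E_\Phi$ from $\mathcal U$.

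Each remaining function has at most $s-1$ holders in $\mathcal S$, and its holder set meets those of at most $sa$ other remaining functions. A greedy selection thus keeps at least a fraction $1/(1+sa)$ of them, with pairwise disjoint holder sets in $\mathcal S$. The events that these sets lie in $\mathcal D'$ are independent, and the expected number that occur is at least $\mu$.

Apply (E2) and a union bound over $\Phi$. With the stated probability, for *every* $\Phi$, at least $\mu/2$ functions of $\mathcal U$ have no $\Phi$-holder in $\mathcal S\setminus\mathcal D$. These functions belong to $\mathcal U'$, which proves the first claim.

If some $Y$ as in the second claim had $H(Y)\le y$, Lemma 5 would give a fingerprint under which every function of $\mathcal U'$ has a holder in $\mathcal S\setminus\mathcal D$. This is a contradiction. ∎

## Appendix B: Converse of Theorem 1

Suppose that a scheme has cost at most $b\rho$ on every pattern. By (1), $b\ge3/4$. Take $\epsilon=1/12$ and the empty fingerprint. At the end of any stage, Lemma 4 applies to the messages $X$ sent so far, with $a=2b$ and

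$$|\mathcal E_\Phi|\le24(b+1)/m\le72b/m.$$

If $72b/m>K/2$, then $b>r/144$. Hence $b^2>r/288\ge\delta r/144$, as required.

Otherwise, at least $K/2$ functions lie outside $\mathcal E_\Phi$, and together they have at most $2bK$ holders, counted with multiplicity. One of them, say $q$, has at most $4b$ holders. Let the next wave consist of its connected holders. This wave is nonempty because some connected worker recovers $q$.

After the messages $Y$ of the next stage, some connected worker $k$ recovers $q$. This worker was not a holder, so

$$H(Y)\ge H(V_q\mid X,Z_k)>\theta=m\rho/144.$$

The step can be repeated $\lfloor d/(4b)\rfloor$ times, and the total cost is at most $b\rho$. Therefore

$$\frac d{4b}<\frac{144b}m+1\le\frac{146b}m.$$

This gives $\delta r=dm<584b^2$, so $b>\sqrt{\delta r}/25$. ∎

## Appendix C: Converse of Theorem 2

Fix $\epsilon\in(0,1/12]$, on which the implied constants may depend. Let $s$ be an integer with $2\le s\le1+(1-\epsilon)\sigma$. We show that

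$$\Gamma^{\rm P}_{\rm rd}\ge(1-o(1))\,b,\qquad b=\frac{(1-9\epsilon)s}{1-\delta}.\tag{2}$$

Let $R=\lceil b/\epsilon^3\rceil$ and $w=\lfloor\epsilon d/R\rfloor$. Use one wave of size $d-Rw$, followed by $R$ waves of size $w$.

The numbers $s$, $R$, and $a=b/(1-6\epsilon)$ are $O(\ln r)$. Since $(1-\epsilon)\sigma\ge1$, we have $\lambda\le r^{1-\epsilon}$, and hence $d\ge\delta r\ge r^\epsilon\ln r$. It follows that $w=\Omega(r^\epsilon)$ and $w/(2K)=\Omega(1/\lambda)$. As $\sigma=o(\ln r)$, for large $r$ we obtain

$$\Bigl(\frac w{2K}\Bigr)^{s-1}\ge\exp\bigl(-(1-\epsilon)\sigma(\ln\lambda+O(1))\bigr)\ge r^{-1+\epsilon/2}.$$

Consider one of the last $R$ waves. Condition on the earlier waves, and suppose that the cost so far is at most $b\rho$. The connected set satisfies $|\mathcal S|\le K-d+\epsilon d\le(1+\epsilon)(1-\delta)K$, so

$$\frac{a|\mathcal S|}s\le\frac{(1-9\epsilon)(1+\epsilon)}{1-6\epsilon}K\le(1-2\epsilon)K.$$

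Also, $(a+2)/(\epsilon m)=O(K\ln r/r)\le\epsilon K$ for large $r$. Lemma 6 therefore applies with $\mathcal U=[K]$ and

$$\mu=\Omega\Bigl(\frac{r^{\epsilon/2}}{m\ln^2r}\Bigr).$$

Its failure probability is at most $2/w+\exp\bigl(\frac2m\ln(er)-\frac\mu8\bigr)=O(r^{-\epsilon})$. Outside this event, the next stage costs more than $y$.

Take a union bound over the $R=O(\ln r)$ waves. With probability $1-o(1)$, either the cost exceeds $b\rho$ before one of them, or each of the $R$ stages costs more than $y$. Since $Ry\ge b\rho$, the total cost exceeds $b\rho$ in both cases. This proves (2).

For part (a), take $s=1+\lfloor(1-\epsilon)\sigma\rfloor$ and let $\epsilon\to0$.

For part (b), we have $\sigma\to1/\alpha$ and $\delta\to0$. Take $s=\lceil1/\alpha\rceil$. If $s=1$, use (1). Otherwise $s-1<1/\alpha$, so (2) applies for all sufficiently small $\epsilon$. ∎

## Appendix D: Converse of Theorem 3

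Take $\epsilon=1/12$, so that $y=\rho/1728$. By (1), it suffices to treat large $r$.

### A. Worst-Case Waves

Let $J=\lfloor\sigma/6\rfloor$. By (1), we may assume $J\ge1$. We show that some pattern costs more than $Jy$. We may suppose that every pattern costs at most $J\rho$, so Lemma 4 always applies with $a=2J$.

Put $P=32J^2/\delta$. For large $r$, we have $2P\le\lambda^3$, and hence $(2P)^J\le\sqrt r$.

We construct phases $i=0,\dots,J-1$. Phase $i$ begins at the end of a stage, before the next wave, with an unfinished set $\mathcal U$ of size at least $K/(2P)^i$. Phase $0$ begins at the end of stage $0$. In every phase, $|\mathcal U|/P\ge K/\sqrt r=\sqrt r/m$. Let $X$ be the messages sent before the phase.

**Choice of targets.** Put $s=16JK/|\mathcal U|$. Call a function in $\mathcal U$ *$\Phi$-heavy* if it has more than $s$ $\Phi$-holders. By Lemma 4, the number of $\Phi$-heavy functions is at most

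$$24(J+1)/m+|\mathcal U|/8\le|\mathcal U|/4.$$

Choose a uniformly random subset $\mathcal B\subseteq\mathcal U$ of size $\lceil|\mathcal U|/P\rceil$. By (E3), the probability that at least half of $\mathcal B$ is $\Phi$-heavy for some $\Phi$ is at most

$$(er)^{2/m}e^{-\sqrt r/(8m)}<1.$$

Fix a set $\mathcal B$ for which this happens for no $\Phi$.

**Waves of the phase.** Let $Y$ be the messages sent since the phase began. Initially $Y$ is empty. Call $q\in\mathcal B$ *protected* if $V_q$ is a function of $(X,Y,Z_k)$ for at most $s$ workers $k$, connected or not.

As long as $Y$ has length at most $y$, let the next wave consist of all connected workers that recover a protected function. The phase ends with the first stage after which $Y$ is longer than $y$.

**Analysis.** While $Y$ has length at most $y$, Lemma 5 supplies a fingerprint $\Phi$ for it. Every function of $\mathcal B$ that is not $\Phi$-heavy is then protected, so at least $|\mathcal B|/2$ functions are protected.

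The set of workers that recover a function only grows with $Y$. A protected function was therefore protected at all earlier waves of the phase. Each of those waves removed all connected workers that recovered it, and so does the current wave. It thus remains unfinished.

Each $q\in\mathcal B$ accounts for at most $s$ disconnections, since all workers removed on its account recover it at the last time it is protected. The phase therefore removes at most

$$s|\mathcal B|\le32JK/P=d/J$$

workers. Every wave is nonempty, because each unfinished function must be recovered by a connected worker. Hence the phase ends after finitely many waves. At that point, at least $|\mathcal B|/2\ge|\mathcal U|/(2P)$ functions are unfinished, and the next phase can begin.

The $J$ phases remove at most $d$ workers and cost more than $Jy$. Together with (1), this gives $\Gamma^{\rm C}_{\rm wc}=\Omega(1+\sigma)$. ∎

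### B. Random Waves

Let $\delta\ge\delta_0$ and $J=\lfloor(\log^*r)/3\rfloor$. Use $J$ waves of size $w=\lfloor d/J\rfloor$. Define $x_0=J$ and $x_{j+1}=2^{2^{x_j}}$. For large $r$,

$$\log^*x_J=2J+\log^*J\le\log^*r-2,$$

so $x_J\le\log_2r$.

Condition on the first $j<J$ waves. Suppose that the cost so far is at most $J\rho$ and that the unfinished set satisfies $|\mathcal U|\ge K/x_j$. The latter holds for $j=0$.

Apply Lemma 6 with $b=J$, $a=2J$, and $s=8Jx_j$. Both $a|\mathcal S|/s$ and $(a+2)/(\epsilon m)$ are at most $K/(4x_j)$, and $w/(2K)\ge\delta_0/(4J)$. Since $x_j\ge J\to\infty$, for large $r$ we obtain

$$\mu\ge\Bigl(\frac{\delta_0}{4J}\Bigr)^{s}\frac{K}{2x_j(1+sa)}\ge Ke^{-O(x_j^3)}\ge\frac{2K}{x_{j+1}}.$$

In particular, $\mu\ge r/(m\log_2r)$. Also, $w\ge\delta_0r/(2J)$. The failure probability in Lemma 6 is thus $o(1/J)$. Outside this event, at least $K/x_{j+1}$ functions stay unfinished and the next stage costs more than $y$.

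By induction and a union bound, with probability $1-o(1)$ either the cost exceeds $J\rho$ or each of the $J$ stages costs more than $y$. The expected cost is at least $(1-o(1))J\rho/1728$, so $\Gamma^{\rm C}_{\rm rd}=\Omega(\log^*r)$. ∎
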